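# A short proof of the rate of convergence of MPRGP with superrelaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Dostál, Domorádová, and Sadowská on the rate of convergence of the MPRGP (modified proportioning with reduced gradient projections) algorithm for strictly convex quadratic programs with lower bounds. The proof covers every proportioning parameter and every expansion steplength in $(0,2\|A\|^{-1}]$, where $A$ is the Hessian. The contraction factor is never worse than the original one; both equal one at the right endpoint. One componentwise inequality replaces all estimates along the projected-gradient path, and one chain of inequalities handles the three types of steps. The same tools bound the projected gradient after expansion and conjugate gradient steps for steplengths below $2\|A\|^{-1}$. They also give finite termination of the variant with a feasible half-step when the proportioning parameter is large enough.

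**AMS classification:** Primary 65K05; Secondary 90C20

**Key words and phrases:** quadratic programming, bound constraints, proportioning, rate of convergence, Polyak–Łojasiewicz inequality.

**Short title:** A short proof of the rate of MPRGP

## 1 Introduction

Consider the quadratic program

$$\min_{x\in\Omega} f(x),\qquad f(x)=\tfrac12x^TAx-x^Tb,\qquad \Omega=\{x\in\mathbb R^n: x\ge \ell\}, \tag{1.1}$$

where $b,\ell\in\mathbb R^n$ and $A$ is symmetric positive definite. The MPRGP algorithm of Dostál and Schöberl [8] solves (1.1) by running conjugate gradients on faces of $\Omega$. It adds constraints by projected steps of a fixed length $\overline\alpha$ and releases them by proportioning.

For $\overline\alpha\le\|A\|^{-1}$, a linear rate in terms of the extreme eigenvalues of $A$ was established in [8]. The main theorem of Dostál, Domorádová, and Sadowská [6, Theorem 5.1] extends the estimate to $\overline\alpha\le2\|A\|^{-1}$. It also appears in the monograph [5, Theorem 5.14], which is the reference given for its proof in the recent paper of Kružík and Horák [10]. Related results for other separable constraints are in [2, 7].

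The proof in [6] compares each step of MPRGP with a full gradient projection step, and it imports two results. One is Schöberl's contraction estimate for that step [8, Theorem 4.1]. The other is Dostál's comparison of a separable majorant of $f$ at a long and a short step of the projected-gradient path [4]. The exact worst-case rate of gradient projection was later found by Taylor, Hendrickx, and Glineur [14], but it does not directly apply to MPRGP, whose steps use only a part of the gradient.

Our proof needs no comparison with gradient projection. We show directly that the two quantities in the proportioning test together bound the error in $f$. Each step decreases $f$ by a multiple of the quantity that the test selects, and the theorem follows. The only tools are the expansion of a quadratic function and the inequality $2uv-v^2\le u^2$.

The general scheme, a descent estimate combined with a bound on the error by a squared gradient, is due to Polyak [13]. Versions for constrained problems were developed by Luo and Tseng [12] and by Karimi, Nutini, and Schmidt [9], whose proximal Polyak–Łojasiewicz inequality is the closest relative of our Lemma 4.1. Lemma 4.2 is the standard descent estimate. Kružík et al. [11, Section 3.1] use the same computation to show that long expansion steps do not increase $f$. Our contribution is to fit the error bound to the proportioning test, so that nothing else is needed. We have not found this argument in the literature on MPRGP.

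Sections 2 and 3 fix the notation and the algorithm, and Sections 4 and 5 prove the theorem. Sections 6 and 7 are not needed for that proof. They treat the two companion statements of [6], on the projected gradient and on finite termination. Examples in two variables show that each needs an amendment, and we prove amended versions.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|x\|_A^2=x^TAx$. The least eigenvalue of $A$ is $\lambda_{\min}$, and $\kappa(A)=\|A\|/\lambda_{\min}$. With the gradient $g=g(x)=Ax-b$, we have

$$f(x)-f(x-d)=d^Tg(x)-\tfrac12\|d\|_A^2\qquad\text{for all }x,d\in\mathbb R^n. \tag{2.1}$$

The unique solution $\widehat x$ of (1.1) satisfies $g(\widehat x)^T(x-\widehat x)\ge0$ for $x\in\Omega$. Hence (2.1), applied at $\widehat x$, gives

$$\|x-\widehat x\|_A^2\le2\big(f(x)-f(\widehat x)\big)\qquad\text{for }x\in\Omega. \tag{2.2}$$

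For $x\in\Omega$, the *active set* is $\mathcal A(x)=\{i:x_i=\ell_i\}$ and the *free set* is $\mathcal F(x)=\{i:x_i>\ell_i\}$. The *free gradient* $\varphi$ and the *chopped gradient* $\beta$ have the entries

$$\varphi_i=g_i,\quad\beta_i=0\quad\text{for }i\in\mathcal F(x),\qquad\qquad\varphi_i=0,\quad\beta_i=\min\{g_i,0\}\quad\text{for }i\in\mathcal A(x).$$

By the Karush–Kuhn–Tucker conditions, the *projected gradient* $g^P=\varphi+\beta$ vanishes exactly at $\widehat x$. The projection onto $\Omega$ is given by $[P_\Omega(y)]_i=\max\{y_i,\ell_i\}$. We omit the argument $x$ when it is clear.

## 3 Algorithm with proportioning and gradient projections

Fix $\Gamma>0$ and $\overline\alpha\in(0,2\|A\|^{-1}]$. The *reduced free gradient* $\widetilde\varphi$ at $x\in\Omega$ has the entries

$$\widetilde\varphi_i=\min\{(x_i-\ell_i)/\overline\alpha,\ \varphi_i\}.$$

It vanishes on $\mathcal A(x)$, and for each $i$ either $\widetilde\varphi_i=\varphi_i$ or $0\le\widetilde\varphi_i<\varphi_i$. Therefore

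$$\|\widetilde\varphi\|^2\le\widetilde\varphi^Tg=\widetilde\varphi^T\varphi\le\|\varphi\|^2. \tag{3.1}$$

The point $x$ is *strictly proportional* if

$$\|\beta\|^2\le\Gamma^2\,\widetilde\varphi^T\varphi. \tag{3.2}$$

There are three types of steps. In the last two, $\alpha_{cg}$ minimizes $f$ along the indicated line.

- The *expansion step* is $x^{k+1}=P_\Omega\big(x^k-\overline\alpha\varphi(x^k)\big)=x^k-\overline\alpha\widetilde\varphi(x^k)$.
- The *proportioning step* is $x^{k+1}=x^k-\alpha_{cg}\beta(x^k)$.
- The *conjugate gradient step* is $x^{k+1}=x^k-\alpha_{cg}p^k$.

The direction is restarted with $p^k=\varphi(x^k)$ for $k=0$ and after every expansion or proportioning step. Otherwise

$$p^k=\varphi(x^k)-\gamma p^{k-1},\qquad\gamma=\frac{\varphi(x^k)^TAp^{k-1}}{\|p^{k-1}\|_A^2}.$$

In both cases

$$g(x^k)^Tp^k=\|\varphi(x^k)\|^2\qquad\text{and}\qquad\|p^k\|_A\le\|\varphi(x^k)\|_A. \tag{3.3}$$

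This is clear at a restart. Otherwise the preceding line minimization gives $g(x^k)^Tp^{k-1}=0$, and $p^k$ is an $A$-orthogonal projection of $\varphi(x^k)$.

**Algorithm 3.1 (MPRGP).** *Start from $x^0\in\Omega$ and obtain $x^{k+1}$ from $x^k$ as follows.*

*(i) If $g^P(x^k)=0$, keep $x^{k+1}=x^k$.*

*(ii) If $g^P(x^k)\ne0$ and $x^k$ satisfies (3.2), take the conjugate gradient step when it ends in $\Omega$, and the expansion step when it does not.*

*(iii) If $x^k$ violates (3.2), take the proportioning step.*

In case (ii) we have $\varphi\ne0$, so $p^k\neq0$ and $\alpha_{cg}>0$ by (3.3). In case (iii) we have $0\ne\beta\le0$ and $\alpha_{cg}>0$. Thus all iterates are well defined and feasible.

A conjugate gradient step may end exactly on a new bound. Theorem 5.1 holds whether or not the direction is then restarted. In Sections 6 and 7 we adopt the convention that it is, so that $p^k$ always vanishes on $\mathcal A(x^k)$.

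## 4 Auxiliary results

Put

$$\mu=\min\Big\{\lambda_{\min},\frac1{2\overline\alpha}\Big\},\qquad\sigma=\overline\alpha\,(2-\overline\alpha\|A\|)\ge0.$$

**Lemma 4.1.** *For every $x\in\Omega$,*

$$2\mu\big(f(x)-f(\widehat x)\big)\le\widetilde\varphi^T\varphi+\|\beta\|^2. \tag{4.1}$$

**Proof:** Let $e=x-\widehat x$ and $r=\widetilde\varphi+\beta$. Then $r_i=\min\{(x_i-\ell_i)/\overline\alpha,\ g_i\}$, and the right-hand side of (4.1) equals $r^Tg$. By (2.1) and $\mu\le\lambda_{\min}$,

$$2\mu\big(f(x)-f(\widehat x)\big)\le\sum_{i=1}^n\big(2\mu g_ie_i-\mu^2e_i^2\big). \tag{4.2}$$

We show that the $i$-th term is at most $r_ig_i$. If $r_i=g_i$, this is $(g_i-\mu e_i)^2\ge0$. Otherwise $g_i>r_i\ge0$ and $e_i\le x_i-\ell_i=\overline\alpha r_i$, so $2\mu g_ie_i\le2\mu\overline\alpha\,r_ig_i\le r_ig_i$. $\square$

**Lemma 4.2.** *Let $x\in\Omega$, $t\ge0$, and let $d$ be one of $\widetilde\varphi$, $\varphi$, $\beta$. Then*

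$$f(x)-f(x-td)\ge\frac t2\,(2-t\|A\|)\,d^Tg. \tag{4.3}$$

**Proof:** We have $\|d\|^2\le d^Tg$, by (3.1) for $\widetilde\varphi$ and with equality for $\varphi$ and $\beta$. Hence $\|td\|_A^2\le t^2\|A\|\,d^Tg$. Insert this into (2.1). $\square$

## 5 Rate of convergence

The following is Theorem 5.1 of [6], with its original hypotheses and constants.

**Theorem 5.1.** *Let $\Gamma>0$ and $\overline\alpha\in(0,2\|A\|^{-1}]$, and put*

$$\widehat\Gamma=\max\{\Gamma,\Gamma^{-1}\},\qquad\vartheta=2\max\{\overline\alpha\|A\|,1\},\qquad\widehat\alpha=\min\{\overline\alpha,\ 2\|A\|^{-1}-\overline\alpha\},$$

$$\eta_\Gamma=1-\frac{\widehat\alpha\lambda_{\min}}{\vartheta(1+\widehat\Gamma^2)}.$$

*Then the iterates of Algorithm 3.1 satisfy, for all $k\ge0$,*

$$f(x^{k+1})-f(\widehat x)\le\eta_\Gamma\big(f(x^k)-f(\widehat x)\big) \tag{5.1}$$

*and*

$$\|x^k-\widehat x\|_A^2\le2\eta_\Gamma^k\big(f(x^0)-f(\widehat x)\big). \tag{5.2}$$

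**Proof:** Write $x=x^k$. If $g^P(x)=0$, both sides of (5.1) vanish. Otherwise let $d=\widetilde\varphi$ for an expansion step, $d=\varphi$ for a conjugate gradient step, and $d=\beta$ for a proportioning step. In each case

$$f(x^{k+1})\le f(x-\overline\alpha d). \tag{5.3}$$

For expansion this is an equality, and for proportioning it follows from the line minimization. For a conjugate gradient step, the line minimization, (2.1), and (3.3) give $f(x^{k+1})\le f(x-tp^k)\le f(x-t\varphi)$ for every $t$.

In each case we also have

$$\widetilde\varphi^T\varphi+\|\beta\|^2\le(1+\widehat\Gamma^2)\,d^Tg. \tag{5.4}$$

Indeed, if (3.2) holds, then $\|\beta\|^2\le\Gamma^2\widetilde\varphi^T\varphi$, and $\widetilde\varphi^T\varphi\le d^Tg$ by (3.1). If it fails, then $\widetilde\varphi^T\varphi<\Gamma^{-2}\|\beta\|^2$ and $\|\beta\|^2=d^Tg$.

Now (5.3) with Lemma 4.2, then (5.4), and then Lemma 4.1 yield

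$$f(x)-f(x^{k+1})\ \ge\ \frac\sigma2\,d^Tg\ \ge\ \frac{\sigma\big(\widetilde\varphi^T\varphi+\|\beta\|^2\big)}{2(1+\widehat\Gamma^2)}\ \ge\ \frac{\sigma\mu}{1+\widehat\Gamma^2}\big(f(x)-f(\widehat x)\big). \tag{5.5}$$

It remains to compare constants. We have $\sigma=\widehat\alpha\max\{\overline\alpha\|A\|,\,2-\overline\alpha\|A\|\}\ge\widehat\alpha$. Also $\mu\ge\lambda_{\min}/\vartheta$, because $\vartheta\ge1$ and $\vartheta\ge2\overline\alpha\lambda_{\min}$. This proves (5.1), and (5.2) follows by induction and (2.2). $\square$

The chain (5.5) actually proves both estimates with the factor

$$\eta=1-\frac{\sigma\mu}{1+\widehat\Gamma^2}\le\eta_\Gamma.$$

If $\kappa(A)\ge4$, then $\mu=\lambda_{\min}$ and $1-\eta\ge2(1-\eta_\Gamma)$. In that case the choice $\Gamma=1$, $\overline\alpha=\|A\|^{-1}$ gives $1-1/(2\kappa(A))$ in place of $1-1/(4\kappa(A))$. At $\overline\alpha=2\|A\|^{-1}$ both factors equal one, so (5.1) asserts only monotonicity there, as it does in [6].

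## 6 Rate of convergence of projected gradient

Theorem 6.1 of [6] states that

$$\|g^P(x^{k+1})\|^2\le a_1\eta_\Gamma^k\big(f(x^0)-f(\widehat x)\big) \tag{6.1}$$

for all $k\ge0$, with $a_1=38/(\widehat\alpha(1-\eta_\Gamma))$. This can fail after a proportioning step.

**Example 6.1.** Let $A$ be the identity matrix of order two, $\ell=0$, and $\overline\alpha=\Gamma=1$, so that $a_1=152$. For $M\ge1$ take $b=(-M,1)^T$, $\varepsilon=1/(2M)$, and $x^0=(\varepsilon,0)^T$. Then $\widehat x=(0,1)^T$ and $f(x^0)-f(\widehat x)=1+\varepsilon^2/2<2$.

At $x^0$ we have $\widetilde\varphi^T\varphi=\frac12+\varepsilon^2<1=\|\beta\|^2$. Proportioning gives $x^1=(\varepsilon,1)^T$, where $\|g^P(x^1)\|=M+\varepsilon$. Thus (6.1) fails for $k=0$ and $M=20$. Since $M$ is arbitrary, no constant depending only on $A$, $\overline\alpha$, and $\Gamma$ can replace $a_1$.

For the other two steps the estimate holds with a smaller constant. To prove this, note that $x-\|A\|^{-1}\beta(x)\in\Omega$ for $x\in\Omega$, so Lemma 4.2 gives

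$$\|\beta(x)\|^2\le2\|A\|\big(f(x)-f(\widehat x)\big). \tag{6.2}$$

**Theorem 6.2.** *Let $\Gamma>0$ and $\overline\alpha\in(0,2\|A\|^{-1})$. If Algorithm 3.1, with the restart convention of Section 3, generates $x^{k+1}$ by an expansion or a conjugate gradient step, then (6.1) holds with $a_1=8/\widehat\alpha$.*

**Proof:** Write $x=x^k$, $y=x^{k+1}$, and $\Delta=f(x)-f(y)$. Note that $\mathcal F(y)\subseteq\mathcal F(x)$ and $0<\widehat\alpha\le\sigma\le\|A\|^{-1}$.

For an expansion step, $g(x)$ and $\widetilde\varphi(x)$ agree on $\mathcal F(y)$. Hence $g(y)$ agrees there with $(I-\overline\alpha A)\widetilde\varphi(x)$. Since $\|I-\overline\alpha A\|\le1$, (3.1) and the first inequality of (5.5) give

$$\|\varphi(y)\|^2\le\|\widetilde\varphi(x)\|^2\le2\Delta/\sigma.$$

For a conjugate gradient step, (5.5) gives $\|\varphi(x)\|^2\le2\Delta/\sigma$. The line minimization gives $\|y-x\|_A^2=2\Delta$, so $\|g(y)-g(x)\|^2\le2\|A\|\Delta\le2\Delta/\sigma$. By the triangle inequality, $\|\varphi(y)\|^2\le8\Delta/\sigma$.

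In either case, adding (6.2) at $y$ gives $\|g^P(y)\|^2\le(8/\sigma)\big(f(x)-f(\widehat x)\big)$. Now apply (5.1). $\square$

## 7 Finite termination

Theorem 7.6 of [6] states that Algorithm 3.1 reaches $\widehat x$ in finitely many steps if $\Gamma\ge3\sqrt{\kappa(A)}+4$, even without strict complementarity. However, an expansion step need not enlarge the active set, and such steps can repeat forever.

**Example 7.1.** Let $\Gamma>0$ be arbitrary and

$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad b=\ell=0,\qquad\overline\alpha=\tfrac12=\tfrac32\|A\|^{-1},\qquad x^0=\begin{pmatrix}11\\9\end{pmatrix}.$$

At $x^0$ we have $\beta=0$, $\varphi=(13,7)^T$, and $\alpha_{cg}=218/254>11/13$. The conjugate gradient step is therefore infeasible, and expansion gives $x^1=\frac12(9,11)^T$. The algorithm commutes here with positive scaling and with the exchange of the two coordinates. So every step halves the iterate and exchanges its entries, and $\widehat x=0$ is never reached.

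Implementations of MPRGP precede the expansion by a *feasible half-step*; see, e.g., [11]. When the conjugate gradient step is infeasible, one takes

$$y=x^k-\alpha_fp^k,\qquad x^{k+1}=P_\Omega\big(y-\overline\alpha\varphi(y)\big), \tag{7.1}$$

where $\alpha_f=\max\{t:x^k-tp^k\in\Omega\}$. We prove finite termination for this variant. The idea that a threshold of order $\sqrt{\kappa(A)}$ excludes proportioning near the solution comes from [3, 8].

**Lemma 7.2.** *Let $\Gamma\ge\max\{\sqrt{\kappa(A)},2\}$. Then every $x\in\Omega$ with $\mathcal A(x)\subseteq\mathcal A(\widehat x)$ is strictly proportional.*

**Proof:** The terms of (4.2) with $i\in\mathcal A(x)$ vanish, since $e_i=0$ for them. Bounding the remaining terms as before gives $2\mu\big(f(x)-f(\widehat x)\big)\le\widetilde\varphi^T\varphi$. By (6.2),

$$\|\beta\|^2\le\frac{\|A\|}\mu\,\widetilde\varphi^T\varphi=\max\{\kappa(A),\,2\overline\alpha\|A\|\}\,\widetilde\varphi^T\varphi\le\Gamma^2\widetilde\varphi^T\varphi.\qquad\square$$

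**Theorem 7.3.** *Let $\overline\alpha\in(0,2\|A\|^{-1}]$ and $\Gamma\ge\max\{\sqrt{\kappa(A)},2\}$. Run Algorithm 3.1 with the restart convention of Section 3 and with (7.1) as its expansion step. Then $x^k=\widehat x$ for some $k$.*

**Proof:** Suppose that $x^k\ne\widehat x$ for all $k$. In (7.1) the direction $p^k$ vanishes on $\mathcal A(x^k)$ and $0<\alpha_f<\alpha_{cg}$. Hence $\mathcal A(x^k)\subsetneq\mathcal A(y)\subseteq\mathcal A(x^{k+1})$. Also $f(y)\le f(x^k)$ by convexity, and $f(x^{k+1})\le f(y)$ by Lemma 4.2.

At most $n$ expansion steps can therefore occur in a row, so there are infinitely many steps of the other two types. For these, (5.3) holds with $\|A\|^{-1}$ in place of $\overline\alpha$, and thus (5.5) holds with $\|A\|^{-1}$ in place of $\sigma$. It follows that $f(x^k)\to f(\widehat x)$, and $x^k\to\widehat x$ by (2.2).

For large $k$ we then have $\mathcal A(x^k)\subseteq\mathcal A(\widehat x)$, and Lemma 7.2 excludes proportioning. From that point the active set cannot shrink. It is therefore eventually constant, which excludes expansion as well.

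After the last restart, the algorithm is the ordinary conjugate gradient method in a fixed set of free variables. This method reaches $\varphi=0$ within $n$ steps [1]. But a conjugate gradient step is taken only when $\varphi\ne0$, a contradiction. $\square$

## 8 Comments and conclusions

The rate of convergence of MPRGP reduces to the chain (5.5). Long steps need no separate treatment, since the restriction $\overline\alpha\le2\|A\|^{-1}$ enters that chain only through the sign of $\sigma$. The proof dispenses with Schöberl's estimate, the separable majorants, the comparison of long and short steps, and the second reduced gradient with steplength $\widehat\alpha$.

Theorem 5.1 concerns the algorithm as stated in [6]; we do not claim the same one-step factor for the half-step (7.1). The factor $\eta$ also does not explain why steplengths near $2\|A\|^{-1}$ perform best in the experiments reported there.
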